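# Sharp Rates from $p$-Laplacian Learning to Lipschitz Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** $p$-Laplacian regularization extends labels from some vertices of a graph to all of them. As $p$ grows, its output tends to the lex-minimizer used in Lipschitz learning. We determine how fast. For labels in $[0,1]$ and $n$-vertex graphs with lengths and weights in $[1,n]$, the largest possible disagreement at a vertex is
$$\Theta\Big(\min\Big\{1,\ \frac{\log n}{\sqrt p},\ \frac{n^{1/3}\log n}{p}\Big\}\Big).$$
So the two methods agree asymptotically on all such graphs exactly when $p\gg\log^2 n$. The same threshold holds for unweighted graphs. Our method also gives convergence rates on metric measure spaces.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with positive edge lengths $\ell$ and positive edge weights $w$. Labels $v_0:T\to[0,1]$ are given on a set $T\subseteq V$. For $p\ge2$, $p$-Laplacian learning predicts with the extension $v_p$ of $v_0$ that minimizes
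$$\sum_{(x,y)\in E} w(x,y)\left|\frac{v(x)-v(y)}{\ell(x,y)}\right|^p. \tag{1}$$
Lipschitz learning predicts with the lex-minimizer $v_\infty$. This extension minimizes the largest of the absolute gradients in (1), then the second largest, and so on. On a fixed graph, $v_p\to v_\infty$. We ask how large $p$ must be for the two predictions to be close at every vertex.

Comparing norms does not answer this question. It shows that $v_p$ has a nearly optimal largest gradient once $p\gg\log n$. But the largest gradient may constrain only the vertices of one path. The other values are set by a long hierarchy of smaller gradients, and errors can accumulate along this hierarchy.

Kyng, Rao, Sachdeva and Spielman (2015) compute $v_\infty$ by repeatedly fixing a steepest path between labeled vertices. We show that $v_p$ is also built from steep paths, and we compare the two functions by following those paths.

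### 1.1 Contributions

Let $\mathrm{err}(n,p)$ be the supremum of $\|v_p-v_\infty\|_\infty$ over instances with at most $n$ vertices and with all lengths and weights in $[1,n]$.

**Theorem 1.1.** *For all $n\ge6$ and $p\ge2$, with absolute implied constants,*
$$\mathrm{err}(n,p)=\Theta\Big(\min\Big\{1,\ \frac{\log n}{\sqrt p},\ \frac{n^{1/3}\log n}{p}\Big\}\Big).$$
*For large $n$ and $p\le n^{1/3}$, the lower bound holds on graphs with unit lengths and weights.*

The exponent needed to guarantee a small error $\epsilon$ is therefore of order $\min\{\epsilon^{-2}\log^2n,\ \epsilon^{-1}n^{1/3}\log n\}$. We prove the following more general results.

- **Structure:** $v_p$ is exactly the lex-minimizer for slightly longer edges (Section 3).
- **Moderate $p$:** A bound of order $p^{-1/2}$ on every graph, up to logarithmic factors (Section 4.1).
- **Large $p$:** A bound of order $1/p$ on every graph, with an explicit constant (Section 4.2).
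- **Lower bounds:** One family of graphs that matches both bounds (Section 5).
- **Geometric data:** Consistency on point clouds whenever $p\gg\log n$, and the rate $p^{-1/2}\log p$ on spaces with a measure contraction property (Section 6).

### 1.2 Relation to Prior Work

Zhu, Ghahramani and Lafferty (2003) proposed (1) with $p=2$. This choice degenerates when labels are scarce (Nadler, Srebro and Zhou, 2009), which motivated larger exponents (Alamgir and von Luxburg, 2011; El Alaoui et al., 2016; Slepčev and Thorpe, 2019). Flores, Calder and Lerman (2022) compare finite and infinite $p$ experimentally. Storn (2026) and Livne (2026) give recent solvers for finite $p$.

The only earlier rate we know for general graphs follows from Egger and Huotari (1990). It is $O(1/p)$ with an instance-dependent constant, so it gives no guarantee as the data set grows. Theorem 1.1 shows that the worst constant has order $n^{1/3}\log n$. It also shows that the worst-case error does not decay like $1/p$ until $p$ has order $n^{2/3}$.

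The closest work is that of Bungert (2023), who asked how fast $p$-harmonic functions converge. On Euclidean domains he proved the rate $p^{-1/4}$, and $p^{-1/2}$ when the gradient of the limit is bounded away from zero. His proof uses explicit fundamental solutions, and his Section 2.4 leaves metric measure spaces open. A graph is such a space if each edge is viewed as an interval of length $\ell$ and mass $w$. We determine the worst-case rate on graphs, and obtain a rate on other spaces under a hypothesis that does not involve fundamental solutions.

We borrow several techniques. Convex changes of variable in comparison arguments for Lipschitz extensions go back to Jensen (1993). Following the ascent of one function and the descent of another is in the spirit of Armstrong and Smart (2010). Section 4.2 interpolates between runs of the path-fixing algorithm, as Kyng et al. do for perturbations of the labels. Our lower bound is a biased random walk, and the exponent $1/3$ also arises in the related coin problem (Braverman, Garg and Zamir, 2021).

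## 2 Notation and Basic Definitions

**Graphs.** Graphs are finite and simple unless stated otherwise, with $n$ vertices and $m$ edges. The vertices of $T$ are **terminals**, and every component contains one. A **terminal path** has terminals at both ends. Its gradient is the difference of their labels divided by its length. We write
$$\mathsf{grad}[u](x,y)=\frac{u(x)-u(y)}{\ell(x,y)}.$$

**Parameters.** Let $L$ be the largest gradient of a terminal path, and let $D$ be the largest distance from a vertex to $T$. We assume $T\ne V$, and set
$$\kappa=LD,\qquad M=m\,\frac{w_{\max}}{w_{\min}},\qquad \Delta=\frac{\ell_{\max}}{\ell_{\min}}.$$
Logarithms are natural, and $C$ denotes an absolute constant.

**$p$-Minimizers.** By strict convexity $v_p$ is unique, and by truncation it takes values in $[0,1]$. At every non-terminal it satisfies $\mathcal L_pv_p=0$, where
$$\mathcal L_pu(x)=\sum_{y\sim x}\frac{w(x,y)}{\ell(x,y)^p}\,|u(y)-u(x)|^{p-2}\,(u(y)-u(x)).$$

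**Lex-Minimizers.** We use the following facts from Section 3 of Kyng et al. (2015), who build on Lazarus et al. (1999) and Sheffield and Smart (2010).

**Theorem 2.1.**

*(a) $v_\infty$ is the unique extension $v$ of $v_0$ such that $\max_y\mathsf{grad}[v](x,y)=-\min_y\mathsf{grad}[v](x,y)$ at every non-terminal $x$.*

*(b) $v_\infty$ is obtained by repeating the following step. Choose a steepest terminal path with no terminal-terminal edge, interpolate linearly along it between its endpoints, and make its vertices terminals.*

*(c) The largest absolute gradient of $v_\infty$ is $L$.*

## 3 Basic Properties of $p$-Minimizers

The equation $\mathcal L_pv_p=0$ says that a certain flow is conserved. The flow through an edge must continue to the terminals, and it can split at most $m$ ways. Gradients scale as the $(p-1)$st root of the flow, so they barely notice the splitting. The proofs for this section are in Appendix A.

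**Lemma 3.1.** *Let $s_e=|\mathsf{grad}[v_p](e)|$. Every edge $e$ with $s_e>0$ lies on a terminal path along which $v_p$ strictly increases, and whose edges $e'$ all satisfy*
$$s_{e'}^{\,p-1}\ \ge\ s_e^{\,p-1}\,\frac{\ell(e')}{M\,\ell(e)}.$$

We draw two consequences. The first does not depend on the lengths.

**Definition 3.2.** A function $u$ is **$\rho$-climbing** if, for every edge with $\alpha=\mathsf{grad}[u](x,y)>0$, there is a path from $x$ to a terminal on which every vertex $z$ satisfies
$$u(z)\ge u(x)+e^{-\rho}\alpha s-\rho^2 .$$
Here $s$ is the length of the path from $x$ to $z$.

**Lemma 3.3.** *The functions $v_p$, $1-v_p$, $v_\infty$ and $1-v_\infty$ are $\rho$-climbing for $\rho=2\log(Mp)/(p-1)$.*

The second consequence is an exact description of $v_p$.

**Theorem 3.4.** *There are lengths $\ell'$ with $\ell\le\ell'\le(M\Delta)^{1/(p-1)}\ell$ for which $v_p$ is the lex-minimizer.*

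## 4 Upper Bounds

We explain the arguments here and prove the two lemmas in Appendix B.

### 4.1 Moderate Exponents

**Lemma 4.1.** *Consider a possibly infinite graph in which every vertex has a path of length at most $D$ to a terminal. Let $u_1,u_2:V\to[0,1]$ be $\rho$-climbing, with absolute gradients at most $L'$. If $u_1+u_2\le1$ on $T$, then everywhere*
$$u_1+u_2\le 1+60\sqrt{\rho\,\log(e+2L'D/\rho)}.$$

The proof walks to a terminal while keeping the sum large. It climbs the steeper function, and starts a new climb whenever it meets a gradient larger by a factor $e^\rho$. A climb of height $t$ can lose $O(\rho t)$. After replacing each $u_i$ by $u_i+\lambda u_i^2$, it also gains $\lambda t^2$, so its net loss is $O(\rho^2/\lambda)$ whatever its height. The gradients grow geometrically, which limits the number of climbs.

**Theorem 4.2.** *On every instance, with $\rho=2\log(Mp)/(p-1)$,*
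$$\|v_p-v_\infty\|_\infty\le60\sqrt{\rho\,\log(e+4\kappa/\rho)}.$$

**Proof.** We may assume $\rho\le1/4$, as otherwise the bound exceeds $1$. The energy (1) of $v_p$ is at most that of $v_\infty$, which is at most $m\,w_{\max}L^p$. So the absolute gradients of $v_p$ are at most $M^{1/p}L\le2L$. By Lemma 3.3, we can apply Lemma 4.1 to $(v_p,1-v_\infty)$ and to $(v_\infty,1-v_p)$. $\square$

### 4.2 Large Exponents

Path fixing writes each value as an average of two values that were fixed earlier. This defines a bounded martingale that never revisits a vertex. Its expected total movement controls the effect of changing the lengths, and we show that this movement is $O(n^{1/3})$.

**Lemma 4.3.** *If $\ell\le\ell'\le e^\theta\ell$, then the lex-minimizers for $\ell$ and $\ell'$ differ by at most $\theta n^{1/3}/4$ at every vertex.*

Together with Theorem 3.4, this gives the second bound.

**Theorem 4.4.** *On every instance,*
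$$\|v_p-v_\infty\|_\infty\le\frac{n^{1/3}\log(M\Delta)}{4(p-1)}.$$

## 5 Lower Bounds

Fix an integer $R\ge1$ and a number $B\ge4$. The **layered graph** has a vertex $(k,j)$ for all integers $0\le k\le R^2$ and $|j|\le R$. The vertices with $k=R^2$ or $|j|=R$ are terminals, labeled $(R+j)/(2R)$. Each non-terminal $(k,j)$ has two edges of length $\ell_k$ to the next layer. One has weight $Bw_k$ and leads to $(k+1,j+1)$. The other has weight $w_k$ and leads to $(k+1,j-1)$.

The lex-minimizer ignores weights and behaves like a fair random walk. The $p$-minimizer has a bias of order $(\log B)/p$ in each step. Appendix C proves that these biases add up.

**Lemma 5.1.** *Suppose $\ell_k\le\ell_{k-1}$ and $w_k\ell_k^{-p}\ge B\,w_{k-1}\ell_{k-1}^{-p}$ for $1\le k<R^2$. Then*
$$v_p(0,0)-v_\infty(0,0)\ge\min\Big\{\frac1{16},\ \frac{R\log B}{24p}\Big\}.$$

**Proof of Theorem 1.1.** The instances under consideration have $M\le n^3$, $\Delta\le n$ and $\kappa\le n^2$. The error is at most $1$, and by Theorem 4.4 it is at most $2n^{1/3}(\log n)/p$. For $p>n$ this is at most $2(\log n)/\sqrt p$. For $p\le n$, Theorem 4.2 gives the bound $C(\log n)/\sqrt p$.

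For the lower bound, take
$$B=n,\qquad R=\min\{\lfloor\sqrt p\rfloor,\lfloor(n/6)^{1/3}\rfloor\},\qquad w_k=1,\qquad \ell_k=n^{(R^2-1-k)/p}.$$
The graph has $(R^2+1)(2R+1)\le6R^3\le n$ vertices, and its lengths and weights lie in $[1,n]$. Lemma 5.1 applies and gives the claim. The unweighted construction is in Appendix C. $\square$

## 6 Point Clouds and Metric Measure Spaces

### 6.1 Point Clouds

On geometric graphs $\kappa$ is typically bounded, which saves a logarithm. Let $\Omega\subset\mathbb R^d$ be bounded, open and convex, and fix a nonempty finite labeled set $T\subset\Omega$. Let $V_n\supseteq T$ consist of $n$ points of $\Omega$, with every point of $\Omega$ within $\delta_n$ of $V_n$. Join points at distance at most $h_n$ by edges of length $h_n$ and weight $1$.

Suppose $h_n\to0$ and $\delta_n/h_n\to0$. Bungert, Calder and Roith (2023, Corollary 2.3) prove that the lex-minimizers then converge uniformly to the absolutely minimal Lipschitz extension of the labels to $\overline\Omega$.

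**Corollary 6.1.** *If also $p_n/\log n\to\infty$, then the $p_n$-minimizers converge uniformly to the same limit.*

**Proof.** Graph distances dominate Euclidean distances, so $L$ is bounded. Once $\delta_n\le h_n/4$, we can cut any segment into pieces of length at most $h_n/2$ and round the cut points to $V_n$. This gives $D\le2\operatorname{diam}\Omega+h_n$. So $\kappa$ is bounded and $\rho\to0$ in Theorem 4.2. $\square$

### 6.2 Metric Measure Spaces

Let $(X,d)$ be a compact geodesic space of diameter at most $1$, with a Borel probability measure $\mu$. A Borel function $g:X\to[0,\infty]$ is an **upper gradient** of $u$ if the change in $u$ between the ends of any rectifiable curve $\gamma$ is at most $\int_\gamma g$. Let $\mathcal E_p(u)$ be the infimum of $\int g^p\,d\mu$ over upper gradients.

Fix a nonempty closed set $T$ and 1-Lipschitz labels $v_0:T\to[0,1]$. A **$p$-minimizer** is a continuous extension $v_p:X\to[0,1]$ that minimizes $\mathcal E_p$ among continuous extensions.

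Call $X$ **$(p,\rho)$-thick** if, for every Borel $g\ge0$, any two points within distance $\rho^2$ are joined by a rectifiable curve $\gamma$ with
$$\int_\gamma g\le e^\rho\rho^2\,\|g\|_{L^p(\mu)}.$$

**Theorem 6.2.** *Suppose $X$ is $(p,\rho)$-thick and $1/p\le\rho\le1/10$. For every $q\ge p$, any $p$-minimizer and any $q$-minimizer satisfy*
$$\|v_p-v_q\|_\infty\le C\sqrt{\rho\log(1/\rho)}.$$

Thickness follows from a form of the measure contraction property (Ohta, 2007). For $K,N\ge1$, call $X$ **$(K,N)$-contracting** if both of the following hold.

1. Balls of radius $s\le1$ have measure at least $s^N/K$.
2. For every point $x$ and ball $S$, there is a random constant-speed geodesic $\gamma:[0,1]\to X$ from $x$ such that $\gamma(1)$ has law $\mu(\cdot\mid S)$ and $\gamma(t)$ has density at most $Kt^{-N}/\mu(S)$.

After rescaling, convex bodies and closed connected Riemannian manifolds are examples.

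**Corollary 6.3.** *On a $(K,N)$-contracting space, any minimizers with $q\ge p\ge2$ satisfy*
$$\|v_p-v_q\|_\infty\le C\sqrt{N+\log K}\ \frac{\log p}{\sqrt p}.$$

In particular, the minimizers converge uniformly at this rate. Both proofs are in Appendix D.

**Conclusion.** Steep paths determine the worst-case distance between $p$-Laplacian learning and Lipschitz learning, up to a constant factor, on graphs with lengths and weights in $[1,n]$. We have not determined the worst case among unweighted graphs when $p>n^{1/3}$. Nor do we claim that Corollary 6.3 is sharp.

## A Basic Properties of $p$-Minimizers

**Proof of Lemma 3.1.** Direct each edge $e'$ toward its higher endpoint, and give it the flow
$$f_{e'}=\frac{w(e')}{\ell(e')}\,s_{e'}^{\,p-1}.$$
The equation $\mathcal L_pv_p=0$ says that this flow is conserved at non-terminals.

Let $e$ point from $y$ to $x$. Let $A$ be the set of vertices reachable from $x$ along directed edges with flow at least $f_e/m$. Then $y\notin A$, since $v_p\ge v_p(x)$ on $A$. So the flow entering $A$ is at least $f_e$. Every edge leaving $A$ carries less than $f_e/m$, so the flow leaving $A$ is less than $f_e$. Hence $A$ contains a terminal.

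The same argument applies backward from $y$. We obtain an increasing terminal path through $e$ on which $f_{e'}\ge f_e/m$. Rearranging gives the stated inequality. $\square$

**Proof of Lemma 3.3.** Let $e=(x,y)$ have $\alpha=\mathsf{grad}[v_p](x,y)>0$. Follow the path of Lemma 3.1 upward from $x$. Each of its edges with length at least $\ell(e)/(mp^2)$ has gradient at least
$$\alpha\,(Mmp^2)^{-1/(p-1)}\ge e^{-\rho}\alpha .$$
The other edges have total length at most $\ell(e)/p^2$, and $v_p$ increases on them too. So the total shortfall from the rate $e^{-\rho}\alpha$ is at most $\alpha\,\ell(e)/p^2\le1/p^2\le\rho^2$.

For $v_\infty$, Theorem 2.1(a) shows that a non-terminal entered upward with gradient at least $\alpha$ can be left upward with gradient at least $\alpha$. The values strictly increase, so repeating this reaches a terminal.

The remaining two functions are the minimizers for the labels $1-v_0$. $\square$

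**Proof of Theorem 3.4.** For an edge with $s_e>0$, let $b_e$ be the maximum of $\min_{e'\in P}s_{e'}$ over strictly increasing terminal paths $P$ through $e$. By Lemma 3.1,
$$(M\Delta)^{-1/(p-1)}s_e\le b_e\le s_e .$$
Set $\ell'(e)=\ell(e)s_e/b_e$. If $s_e=0$, set $b_e=0$ and $\ell'(e)=\ell(e)$. Under $\ell'$, the absolute gradient of $v_p$ on $e$ is $b_e$.

We check Theorem 2.1(a) at a non-terminal $x$. Let $e$ maximize $b_e$ among the edges at $x$. If $b_e=0$, there is nothing to prove. Otherwise let $P$ attain $b_e$. The same path shows that $b_{e'}\ge b_e$ for every $e'\in P$. Since $x$ is not a terminal, $P$ enters $x$ from below and leaves it upward. So the largest upward and downward gradients at $x$ both equal $b_e$. $\square$

## B Proofs of the Upper Bounds

**Proof of Lemma 4.1.** Put $\Lambda=\log(e+2L'D/\rho)$ and $\lambda=\sqrt{\rho\Lambda}$. The claim is trivial if $\lambda>1/2$. So assume $\lambda\le1/2$, which gives $\rho\le\lambda^2\le1/4$.

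Define
$$\phi(t)=t+\lambda t^2,\qquad U_i=\phi(u_i),\qquad W=U_1+U_2 .$$
Then $W\ge u_1+u_2$ everywhere, and $W\le1+\lambda$ on $T$. Let
$$\sigma(x)=\sup_{i\in\{1,2\},\ y\sim x}\mathsf{grad}[U_i](x,y).$$
Leaving $x$ along an edge of length $\ell$ lowers each $U_i$ by at most $\sigma(x)\ell$. Also $\sigma\le2L'$, since $\phi'\le2$ on $[0,1]$.

*The initial walk.* From an arbitrary vertex $x_0$, follow a path of length at most $D$ toward $T$. Stop at the first vertex that is a terminal or has $\sigma>\lambda/D$. This lowers $W$ by at most $2\lambda$.

*One climb.* Suppose we are at a non-terminal $x$ with $\sigma(x)>0$. Choose $i$ and $y$ with $\mathsf{grad}[U_i](x,y)\ge e^{-\rho}\sigma(x)$. By symmetry, say $i=1$. Put
$$\alpha=\mathsf{grad}[u_1](x,y)>0,\qquad b=\phi'(u_1(x))\in[1,2].$$
Convexity of $\phi$ gives $\sigma(x)\le e^\rho b\alpha$.

Follow the path from Definition 3.2. Stop at the first vertex $z$ that is a terminal or has $\sigma(z)>e^\rho\sigma(x)$. Let $s$ be the length traveled, and let $t=e^{-\rho}\alpha s$. Every vertex before $z$ has $\sigma\le e^{2\rho}b\alpha$, so
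$$U_2(z)\ge U_2(x)-e^{3\rho}bt .$$
We also have $u_1(z)+\rho^2\ge u_1(x)+t$. Since $\phi$ is increasing and $\phi'\le3$ on $[0,2]$,
$$U_1(z)\ge U_1(x)+bt+\lambda t^2-3\rho^2 .$$
For $\rho\le1/4$ we have $e^{3\rho}-1\le5\rho$. Adding the two bounds gives
$$W(z)-W(x)\ge\lambda t^2-10\rho t-3\rho^2\ge-\frac{25\rho^2}{\lambda}-3\rho^2\ge-\frac{27\rho^2}{\lambda}.$$

*Counting climbs.* Repeat until a terminal is reached. The $j$th climb starts at a vertex with
$$e^{(j-1)\rho}\lambda/D<\sigma\le2L' .$$
Since $\lambda\ge\rho$, there are at most $1+\Lambda/\rho\le2\Lambda/\rho$ climbs. Therefore
$$W(x_0)\le(1+\lambda)+2\lambda+\frac{54\rho\Lambda}{\lambda}=1+57\lambda.\qquad\square$$

**Proof of Lemma 4.3.** For $t\in[0,1]$ let $\ell_t=\ell^{1-t}(\ell')^t$, and let $v^t$ be the lex-minimizer for $\ell_t$.

*Runs.* A run is a sequence of paths chosen as in Theorem 2.1(b), for some $t$. A steepest path with positive gradient is simple. When the steepest gradient is zero, we use a path that goes from a terminal to an adjacent non-terminal and back. So there are finitely many runs.

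Fix a run. Each non-terminal $x$ is fixed on a path whose endpoints $x^-$ and $x^+$ already have values. Let $a_x^\pm$ be the $\ell_t$-length of that path between $x$ and $x^\pm$. For every $t\in[0,1]$, the equations
$$u(x)=q_x\,u(x^+)+(1-q_x)\,u(x^-),\qquad q_x=\frac{a_x^-}{a_x^-+a_x^+}, \tag{2}$$
define a $[0,1]$-valued extension $u$ of $v_0$ that is smooth in $t$. We claim that $|\dot u|\le\theta n^{1/3}/4$, where the dot is the derivative in $t$.

*The derivative.* The logarithmic derivatives of $a_x^\pm$ lie in $[0,\theta]$, so $|\dot q_x|\le\theta q_x(1-q_x)$. Put
$$d_x=q_x(1-q_x)\,|u(x^+)-u(x^-)|.$$
Place unit mass at a vertex $x_0$, and process the non-terminals in the reverse of the order in which they were fixed. To process $x$, move its current mass $\pi_x$ to $x^+$ and $x^-$ in the proportions $q_x$ and $1-q_x$. All the mass ends on $T$, where $\dot u=0$. Differentiating (2) and substituting in this order gives
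$$|\dot u(x_0)|\le\theta\sum_x\pi_xd_x .$$

*Two potentials.* Let $Y$ and $Y'$ be the values of $u$ at two independent samples from the current mass distribution. By (2), processing $x$ preserves the mean of $Y$. It raises the variance by
$$\pi_xq_x(1-q_x)\,(u(x^+)-u(x^-))^2\ge4\pi_xd_x^2 .$$
The variance never exceeds $1/4$, so $\sum_x\pi_xd_x^2\le1/16$.

Next consider $\mathbb E|Y-Y'|$. The contribution of pairs with exactly one sample in the moved mass does not decrease, by Jensen's inequality. The contribution of pairs with both samples in the moved mass rises from $0$ to $2\pi_x^2d_x$. If $F$ is the distribution function of $Y$, then $\mathbb E|Y-Y'|=\int_0^12F(1-F)\le1/2$. So $\sum_x\pi_x^2d_x\le1/4$.

Hölder's inequality now proves the claim:
$$\sum_x\pi_xd_x\le\Big(\sum_x\pi_xd_x^2\Big)^{1/3}\Big(\sum_x\pi_x^2d_x\Big)^{1/3}n^{1/3}\le\frac{n^{1/3}}4 .$$

*Changing runs.* The map $t\mapsto v^t$ is continuous. Indeed, every limit point of $v^{t'}$ as $t'\to t$ satisfies Theorem 2.1(a) for $\ell_t$, and so equals $v^t$.

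Each $v^{t'}$ is given by (2) for some run. There are finitely many runs, so for $t'$ close enough to $t$, any run that gives $v^{t'}$ at $t'$ also gives $v^t$ at $t$. Thus
$$\|v^{t'}-v^t\|_\infty\le|t'-t|\,\theta n^{1/3}/4$$
for all $t'$ near any given $t$. By compactness of $[0,1]$, the same bound holds between $t=0$ and $t'=1$. $\square$

## C Proofs of the Lower Bounds

We first recall the comparison principle: if $\psi\le v_0$ on $T$ and $\mathcal L_p\psi\ge0$ off $T$, then $\psi\le v_p$.

To see this, suppose $A=\{\psi>v_p\}$ is nonempty. It contains no terminal, so some edge leaves it. Sum $\mathcal L_p\psi-\mathcal L_pv_p$ over $A$. Edges inside $A$ cancel. An edge from $x\in A$ to $y\notin A$ has $\psi(y)-\psi(x)<v_p(y)-v_p(x)$, and contributes a negative amount. This contradicts $\mathcal L_p\psi-\mathcal L_pv_p\ge0$ on $A$.

**Proof of Lemma 5.1.** Consider the function $(R+j)/(2R)$. At a non-terminal, its gradients on the two edges to the next layer are opposite. The edges to the previous layer are no steeper. By Theorem 2.1(a) this function is $v_\infty$, so $v_\infty(0,0)=1/2$.

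Set
$$\epsilon=\min\Big\{\frac1{8R},\frac{\log B}{12p}\Big\},\qquad \psi(k,j)=\frac{R+j+\epsilon(R^2-k-j^2)}{2R}.$$
Then $\psi\le v_0$ on $T$. Fix a non-terminal $(k,j)$ and put $a=1-2\epsilon j$. Its possible neighbors have the following increments.

| Neighbor $y$ | $2R\,(\psi(y)-\psi(k,j))$ |
|---|---|
| $(k+1,j+1)$ | $a-2\epsilon$ |
| $(k+1,j-1)$ | $-(a+2\epsilon)$ |
| $(k-1,j-1)$ | $-a$ |
| $(k-1,j+1)$ | $a$ |

Since $a-2\epsilon\ge1-2\epsilon R\ge3/4$,
$$\Big(\frac{a+2\epsilon}{a-2\epsilon}\Big)^{p-1}\le e^{6\epsilon p}\le\sqrt B\le\frac B2 .$$
Write $c_k=w_k\ell_k^{-p}$. In $\mathcal L_p\psi$, the first two neighbors have coefficients $Bc_k$ and $c_k$. The third, if adjacent, has coefficient $Bc_{k-1}\le c_k$. The fourth can only add a positive term. Therefore
$$(2R)^{p-1}\mathcal L_p\psi(k,j)\ge c_k\big[B(a-2\epsilon)^{p-1}-2(a+2\epsilon)^{p-1}\big]\ge0 .$$
The comparison principle gives $v_p(0,0)\ge\psi(0,0)=1/2+\epsilon R/2$. $\square$

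**The unweighted case of Theorem 1.1.** Let $p\le n^{1/3}$, $R=\lfloor\sqrt p\rfloor$ and $B=\lfloor n^{1/13}\rfloor$. Define
$$\ell_{R^2-1}=2,\qquad \ell_{k-1}=\lceil B^{1/(p-1)}\ell_k\rceil,\qquad w_k=\ell_k .$$
For large $n$, Lemma 5.1 applies and gives an error of $\Omega(\min\{1,(\log n)/\sqrt p\})$. Since $R^2-1\le p-1$, the recursion gives $\ell_0\le B(R^2+1)\le2pB$.

Every edge has an integer length $\ell\ge2$ and weight $b\ell$, with $b\in\{1,B\}$. Replace it by $b$ internally disjoint paths, each with $\ell$ edges of unit length and weight.

By convexity, the new $p$-minimizer is linear on these paths. Their total energy then equals that of the old edge, so $v_p$ is unchanged on the old vertices. The linear interpolation of $v_\infty$ satisfies Theorem 2.1(a), so $v_\infty$ is unchanged too. The number of vertices is at most
$$6R^3(B+1)\ell_0\le24p^{5/2}B^2\le24n^{5/6+2/13},$$
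which is at most $n$ for large $n$. $\square$

## D Proofs for Metric Measure Spaces

**Proof of Theorem 6.2.** Put $r=\rho^2$. Form a graph on $X$ by joining distinct points within distance $r$ by an edge of length $r$. Every vertex has a path of length at most $2$ to $T$.

Let $u$ be a $q$-minimizer for some $q\ge p$. A 1-Lipschitz extension of the labels has energy at most $1$, so $\mathcal E_q(u)\le1$. Thickness and the inequality $\|g\|_p\le\|g\|_q$ then bound the absolute gradients of $u$ on our graph by $e^\rho\le2$.

We will show that $u$ is $4\rho$-climbing. The same then holds for $1-u$, and the theorem follows from Lemma 4.1.

Fix an edge with $u(x)-u(y)=\alpha r>0$, and put $\beta=e^{-3\rho}\alpha$. Call a unit-speed curve $\gamma:[0,s]\to X$, with $s\ge0$, **admissible** if $d(y,\gamma(0))\le2r$ and
$$u(\gamma(t))>u(y)+\beta\big(d(y,\gamma(0))+t\big)\qquad\text{for all }t\in[0,s]. \tag{3}$$
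Let $A$ be the set of final points of admissible curves. We claim that $A$ meets $T$. Suppose it does not.

*A competitor.* For $z\in A$, let $\psi(z)$ be the infimum of the right side of (3) at $t=s$, over admissible curves ending at $z$. Then $\psi<u$ on $A$.

Suppose $z\in A$ and $u>\psi(z)+\beta d(z,\cdot)$ throughout a geodesic from $z$ to $z'$. Appending this geodesic to a nearly optimal admissible curve shows that $z'\in A$ and $\psi(z')\le\psi(z)+\beta d(z,z')$. As $u$ is uniformly continuous, this has three consequences:

- $A$ is open.
- $\psi$ is locally $\beta$-Lipschitz on $A$.
- $u(z)-\psi(z)\to0$ as $d(z,X\setminus A)\to0$.

So the function $\tilde u$ that equals $\psi$ on $A$ and $u$ elsewhere is a continuous extension of the labels.

*Its energy.* Choose an upper gradient $g$ of $u$ with $\int g^q\le\mathcal E_q(u)+\beta^q$. On a unit-speed curve with $\int_\gamma g<\infty$, the function $u\circ\gamma$ is absolutely continuous, with derivative bounded by $g\circ\gamma$ almost everywhere. On each component of $\gamma^{-1}(A)$, the function $\tilde u\circ\gamma$ is $\beta$-Lipschitz. Except on components containing an end of the curve, it has the same total increment there as $u\circ\gamma$.

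Summing increments bounds the change in $\tilde u$ along the curve by the integral of
$$\tilde g=\beta\mathbf 1_A+g\mathbf 1_{X\setminus A}.$$
So $\tilde g+\eta g$ is an upper gradient of $\tilde u$ for every $\eta>0$, and $\mathcal E_q(\tilde u)\le\int\tilde g^q$. Minimality of $u$ now gives $\int_Ag^q\le2\beta^q$.

*A contradiction.* The function $\hat g=\max\{\beta,g\mathbf 1_A\}$ has $\|\hat g\|_q\le3^{1/q}\beta<e^{2\rho}\beta$. By thickness, some curve $\xi$ from $y$ to $x$ has
$$\int_\xi\hat g<e^{3\rho}\beta r=\alpha r .$$
Since $\hat g\ge\beta$, its length is less than $2r$.

Let $z$ be the last point of $\xi$ outside $A$. It exists because $A$ is open and $y\notin A$. The constant curve at $z$ is not admissible, so $u(z)\le u(y)+\beta d(y,z)$. After $z$ we have $\hat g\ge g$. Hence $u(x)-u(y)\le\int_\xi\hat g<\alpha r$, a contradiction.

*The climbing path.* So some admissible curve $\gamma$ ends in $T$. Go from $x$ to $\gamma(0)$ in at most three edges. Then visit $\gamma(r),\gamma(2r),\dots$ and the final point of $\gamma$, skipping consecutive repetitions. Let $s$ be the length traveled in the graph.

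On the first three edges, $u\ge u(x)-6r\ge u(x)+\beta s-12r$. At $\gamma(t)$ we have $s\le t+4r$, so (3) gives $u\ge u(x)+\beta s-10r$. Since $12r\le(4\rho)^2$, the function $u$ is $4\rho$-climbing. $\square$

**Proof of Corollary 6.3.** Let $\rho=C_0(N\log p+\log K)/p$ for a large absolute constant $C_0$. If $\rho>1/10$, the claim is trivial for large enough $C$. Otherwise we verify thickness.

Let $d(x,y)\le r=\rho^2$, and let $S$ be the ball of radius $\rho r/8$ about a midpoint of $x$ and $y$. Since $\rho\ge1/p$, we have $\mu(S)\ge(8p^3)^{-N}/K$.

Couple the random geodesics from $x$ and from $y$ to $S$ so that they end at the same point. Together they form a curve $\xi$ between $x$ and $y$. Each of its two parts has length at most $(1+\rho/4)r/2$. The density bound and Jensen's inequality give
$$\mathbb E\int_\xi g\le\Big(1+\frac\rho4\Big)r\,\|g\|_p\int_0^1\Big(\frac{Kt^{-N}}{\mu(S)}\Big)^{1/p}dt\le\frac{(1+\rho/4)\,\big(K^2(8p^3)^N\big)^{1/p}}{1-N/p}\,r\,\|g\|_p .$$
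For large $C_0$ this is at most $e^\rho r\|g\|_p$, and some realization of $\xi$ meets the same bound. So $X$ is $(p,\rho)$-thick. Theorem 6.2 and $\log(1/\rho)\le\log p$ complete the proof. $\square$
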